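# An Elementary Proof of Joint Piecewise Linearity for Censored Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* Censored kernel quantile regression depends on a regularization parameter $\lambda$ and a quantile level $\tau$. The main theorem of Shin, Zhang and Wu (2017) gives an affine formula in $(\lambda,\tau)$ for its coefficients, valid while the residual signs are unchanged and the matrix in the formula is invertible. We prove this theorem by completing one square. The proof needs no slack variables, Lagrange multipliers, derivatives, or representer theorem. We also give a self-contained proof of their second result, almost sure risk consistency uniformly in $\tau$, for the risk averaged over the covariates. It allows a fixed $\lambda$. It assumes a bounded kernel, a correctly specified model, bounded survival times, and uniformly consistent estimates of probabilities of remaining uncensored that are bounded away from zero. Examples show that the printed statement of this second result needs amendment.

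*Key words and phrases:* Completing the square; Kernel quantile regression; Risk consistency; Solution surface.

## 1 Introduction

A conditional survival function can be recovered by inverting the conditional quantiles of the survival time. This calls for a quantile fit at every level $\tau$ and, for tuning, at many values of a regularization parameter $\lambda$. Shin, Zhang and Wu (2017), hereafter SZW, showed that the coefficients of censored kernel quantile regression (CKQR) are jointly piecewise linear in $(\lambda,\tau)$. Their algorithm and their survival function estimator both rest on this theorem.

Piecewise linear solutions have been found for several kernel methods. One-parameter paths are known for the support vector machine (Hastie, Rosset, Tibshirani and Zhu (2004)) and for kernel quantile regression (Li, Liu and Zhu (2007); Takeuchi, Nomura and Kanamori (2009)). Several parameters can also move together (Rosset (2009); Karasuyama, Harada, Sugiyama and Takeuchi (2012); Shin, Wu and Zhang (2014)). The standard derivation introduces slack variables, forms a Lagrangian, and invokes the Karush-Kuhn-Tucker (KKT) conditions. It then sorts the observations by complementary slackness and extracts a linear system.

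In this article, we start from the linear system and check directly that its solution is the fit. Among fits with given residual signs, the objective is a constant plus a multiple of the squared distance to that solution. A fit at positive distance is therefore improved by a small step toward it. This observation replaces all the optimality theory. The linear system is the one used in the papers above, and the small step is familiar from primal active-set methods (Nocedal and Wright (2006), Chapter 16).

SZW also state a uniform consistency theorem. The closest earlier work on it is that of Goldberg and Kosorok (2017), who prove consistency of clipped kernel estimators with inverse censoring weights. We derive an amended version from a single one-sided inequality, proved in full. Its ingredients are known: symmetrization and contraction (Ledoux and Talagrand (1991); Meir and Zhang (2003)), an eigenvalue bound (Mendelson (2002)), and a lower-tail bound for nonnegative variables (Maurer (2003)).

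Section 2 sets up the problem, and Section 3 states the two theorems. Their hypotheses are examined in Section 4, and Section 5 concludes. Complete proofs are in the *supplementary materials* at the end of the article.

## 2 Censored Kernel Quantile Regression

Let $T$, $C$, and $\mathbf X$ be a survival time, a censoring time, and a covariate vector. We observe $n$ copies $(y_i,\delta_i,\mathbf x_i)$ of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=\mathbb 1\{T\le C\}$. Given an estimator $\hat G_n$ of $G(t|\mathbf x)=P(C\ge t|\mathbf X=\mathbf x)$, the $i$th observation receives the weight $w_i=\delta_i/\hat G_n(y_i|\mathbf x_i)$.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a positive semidefinite kernel $K$, so that $h(\mathbf x)=\langle h,K(\cdot,\mathbf x)\rangle$. A *fit* is a pair $(b,h)\in\mathbb R\times\mathcal H_K$, written $f=b+h$. For $\lambda>0$ and $\tau\in[0,1]$, the CKQR minimizes

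$$
J(f)=\sum_{i=1}^n w_i\,\rho_\tau\big(y_i-f(\mathbf x_i)\big)+\frac{\lambda}{2}\|h\|^2,\qquad \rho_\tau(u)=u\,(\tau-\mathbb 1\{u<0\}). \tag{1}
$$

This is problem (5) of SZW, with the usual check loss and their unpenalized intercept. We call $\boldsymbol\theta=(\theta_0,\cdots,\theta_n)^T$ a *coefficient vector* of the fit if

$$
b=\frac{\theta_0}{\lambda},\qquad h=\frac1\lambda\sum_{j=1}^n\theta_jK(\cdot,\mathbf x_j). \tag{2}
$$

## 3 Properties of the CKQR Solution

### 3.1 Joint Piecewise Linearity

Here the data are fixed and the weights are arbitrary nonnegative numbers. A fit splits the indices into three sets $\mathcal E$, $\mathcal L$, and $\mathcal R$, according as the residual $y_i-f(\mathbf x_i)$ is zero, negative, or positive. We say that a coefficient vector is *normalized* if

$$
\theta_j=-(1-\tau)w_j\ \ (j\in\mathcal L),\qquad \theta_j=\tau w_j\ \ (j\in\mathcal R),\qquad \sum_{j=1}^n\theta_j=0. \tag{3}
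$$

We do not assume that a minimizer has such a vector; this is part of the conclusion below. If the Gram matrix $\{K(\mathbf x_i,\mathbf x_j)\}$ is nonsingular, a fit has at most one coefficient vector. Otherwise a choice must be made, and (3) is the choice made in the solution path literature.

**Theorem 1.** *Let $\mathcal E^\ell,\mathcal L^\ell,\mathcal R^\ell$ be the sets of a minimizer of (1) at $(\lambda^\ell,\tau^\ell)$. Let $\mathcal S^\ell$ consist of all $(\lambda,\tau)$ at which some minimizer has these same sets. Put*

$$
\mathbf A_\ell=\begin{pmatrix}0&\mathbf 1^T\\ \mathbf 1&\mathbf K_\ell\end{pmatrix},\qquad
\mathbf B_\ell=\begin{pmatrix}0&-\sum_{j\notin\mathcal E^\ell}w_j\\ \mathbf y_\ell&-\mathbf k^*_\ell\end{pmatrix},
$$

*where $\mathbf K_\ell=\{K(\mathbf x_i,\mathbf x_j)\}_{i,j\in\mathcal E^\ell}$, $\mathbf y_\ell=(y_i)_{i\in\mathcal E^\ell}$, and $\mathbf k_\ell^*=\big(\sum_{j\notin\mathcal E^\ell}w_jK(\mathbf x_i,\mathbf x_j)\big)_{i\in\mathcal E^\ell}$. Suppose that $\mathbf A_\ell$ is invertible. Then each such minimizer has exactly one normalized coefficient vector $\hat{\boldsymbol\theta}$, and its components indexed by $\{0\}\cup\mathcal E^\ell$ satisfy*

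$$
\hat{\boldsymbol\theta}_{0,\mathcal E}(\lambda,\tau)=\hat{\boldsymbol\theta}_{0,\mathcal E}(\lambda^\ell,\tau^\ell)+\mathbf A_\ell^{-1}\mathbf B_\ell\begin{pmatrix}\lambda-\lambda^\ell\\ \tau-\tau^\ell\end{pmatrix},\qquad\forall(\lambda,\tau)\in\mathcal S^\ell. \tag{4}
$$

This is Theorem 1 of SZW. The residual signs are constant on their event-free region, so that region lies in $\mathcal S^\ell$. Invertibility is implicit in their statement, which contains $\mathbf A_\ell^{-1}$. The remaining components of $\hat{\boldsymbol\theta}$ are affine by (3), and holding $\tau$ or $\lambda$ fixed gives the two marginal paths.

### 3.2 Asymptotic Property

Now let the observations be independent and identically distributed, and fix $\tau_0\in(0,1)$. Write $\hat f_\tau=\hat b_\tau+\hat h_\tau$ for any minimizer of (1) with $\lambda=\lambda_n$. The risk

$$
R(f;\tau)=E\,\rho_\tau\big(T-f(\mathbf X)\big)
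$$

is minimized by the conditional $\tau$-quantile $f^*_\tau$. For $T\ge0$ we take $f_0^*=0$, which has zero risk at $\tau=0$.

**Theorem 2.** *Assume that*

*(B1) $T\perp C|\mathbf X$, and $0\le T\le\kappa$ almost surely for a constant $\kappa$;*

*(B2) $K$ is bounded and measurable, $\mathcal H_K$ is separable, and $f^*_\tau\in\mathbb R+\mathcal H_K$ for $\tau\in[0,\tau_0]$;*

*(B3) $\inf_{\mathbf x}G(\kappa|\mathbf x)>0$;*

*(B4) $\sup_{\mathbf x}\sup_{t\in[0,\kappa]}|\hat G_n(t|\mathbf x)-G(t|\mathbf x)|\to0$ almost surely.*

*Suppose also that, almost surely, $\lambda_n/n\to0$ and either $\inf_n\lambda_n>0$ or $\sup_{n}\sup_{\tau\le\tau_0}\|\hat h_\tau\|<\infty$. Then*

$$
\sup_{\tau\in[0,\tau_0]}\big|R(\hat f_\tau;\tau)-R(f^*_\tau;\tau)\big|\to0\quad\text{almost surely.} \tag{5}
$$

SZW state no condition on $\lambda$, and their norm condition (A2) can be read as finiteness or as a uniform bound. With a fixed $\lambda$, Theorem 2 covers both readings. It also allows a data-dependent $\lambda_n$ and needs no rate in (B4).

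The statement is not verbatim that of SZW. They also treat $Y$ as bounded, but we make explicit that $T\le\kappa$, which their weighting identity (4) requires. We also take positivity uniformly in $\mathbf x$, and we average the risk over $\mathbf X$. Section 4.2 shows that none of these three amendments can simply be dropped.

## 4 Additional Issues

### 4.1 Invertibility of $\mathbf A_\ell$

Suppose that the Gram matrix is nonsingular and $\sum_jw_j>0$. If $\mathcal E^\ell$ is nonempty and $\mathbf A_\ell(a,\mathbf z^T)^T=\mathbf 0$, then $\mathbf z^T\mathbf K_\ell\mathbf z=-a\mathbf 1^T\mathbf z=0$. Hence $\mathbf z=\mathbf 0$ and $a=0$, so $\mathbf A_\ell$ is invertible.

If $\mathcal E^\ell$ is empty, a small shift $s$ of the intercept changes $J$ by $s\,(\sum_{j\in\mathcal L^\ell}w_j-\tau\sum_jw_j)$. Minimality forces $\tau=\sum_{j\in\mathcal L^\ell}w_j/\sum_jw_j$. Thus Theorem 1 applies to every minimizer off finitely many horizontal lines in the $(\lambda\times\tau)$-plane.

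### 4.2 The Conditions of Theorem 2

Each example below satisfies (A1)–(A4) as printed in SZW, yet consistency fails.

*Survival beyond follow-up.* Take $K=0$, $C=1$, $\hat G_n=G$, $T$ uniform on $(0,2)$ and independent of $\mathbf X$, and $\tau_0<1/2$. For $0<\tau\le\tau_0$, the fit is a sample quantile of the uncensored times. It tends to $\tau$, whereas the true quantile is $2\tau$.

*Nonuniform positivity.* Take $K=0$, with $X$ and $T$ independent and uniform on $(0,1)$. Given $(X,T)$, let $C=1$ with probability $X$ and $C=0$ otherwise. Then $G(t|x)=x$ for $0<t\le1$. Let $\hat G_n=G$ except at the smallest uncensored covariate. There, lower it for $t>0$ until that observation's share of the weight exceeds $\max(\tau_0,1-\tau_0)$. The error in $\hat G_n$ is at most that covariate, which tends to zero. But $\hat f_{\tau_0}$ is that observation's survival time, which is uniform on $(0,1)$.

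*A single covariate value.* Take $X$ uniform on $(0,1)$, $C=2$, $\hat G_n=G$, and $K(x,x')=\mathbb 1\{x=x'=1/2\}$. Let $T$ given $X=x$ be uniform on $(1,2)$ if $x=1/2$, and uniform on $(0,1)$ otherwise. Almost surely $\hat h_\tau=0$. For $\tau>0$ we get $\hat f_\tau(1/2)\to\tau$, while $f_\tau^*(1/2)=1+\tau$.

The conditional excess risk is nonnegative, so (5) says exactly that it tends to zero in $L^1$ of the covariate distribution, uniformly in $\tau$. In particular, the conditional statement holds at every atom of $\mathbf X$.

## 5 Discussion

Once the KKT conditions are granted, the usual derivation of (4) is a short calculation. The saving here is that those conditions are neither derived nor cited. The finite expansion (2), the relations (3), and the update (4) all follow from one identity, using only the reproducing property.

For Theorem 2, no covering numbers are needed. The error in $\hat G_n$ enters only as a factor tending to one, because the loss is nonnegative. When the fitted norms are bounded, the scalar strong law is the only probabilistic tool required.

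## Supplementary Materials

### S1 Proof of Theorem 1

Fix $(\lambda,\tau)\in\mathcal S^\ell$ and a minimizer $\hat f=\hat b+\hat h$ with sets $\mathcal E^\ell,\mathcal L^\ell,\mathcal R^\ell$. Define $\theta_j$ for $j\in\mathcal L^\ell\cup\mathcal R^\ell$ by (3). The conditions that $\sum_{j=1}^n\theta_j=0$ and that the fit (2) has zero residuals on $\mathcal E^\ell$ then read

$$
\mathbf A_\ell\,\boldsymbol\theta_{0,\mathcal E}=\mathbf B_\ell\begin{pmatrix}\lambda\\ \tau\end{pmatrix}+\sum_{j\in\mathcal L^\ell}w_j\begin{pmatrix}1\\ \big(K(\mathbf x_i,\mathbf x_j)\big)_{i\in\mathcal E^\ell}\end{pmatrix}. \tag{S1}
$$

Complete $\boldsymbol\theta$ by solving this system, and let $f^\circ=b^\circ+h^\circ$ be its fit. We show that $\hat f=f^\circ$.

Let $f=b+h$ be any fit with the same three sets as $\hat f$, and let $r_i$ be its residuals. Then $w_i\rho_\tau(r_i)=\theta_ir_i$ for every $i$, both sides being zero on $\mathcal E^\ell$. Since $\sum_{i=1}^n\theta_i=0$ and $\sum_{i=1}^n\theta_ih(\mathbf x_i)=\lambda\langle h^\circ,h\rangle$,

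$$
J(f)=\sum_{i=1}^n\theta_iy_i-\lambda\langle h^\circ,h\rangle+\frac\lambda2\|h\|^2=\text{constant}+\frac\lambda2\|h-h^\circ\|^2. \tag{S2}
$$

For small $t>0$, the fit $\hat f+t(f^\circ-\hat f)$ has the same three sets, because zero residuals stay zero and the others keep their signs. This step multiplies the last term of (S2) by $(1-t)^2$, so minimality gives $\hat h=h^\circ$. The set $\mathcal E^\ell$ is nonempty, since otherwise $\mathbf A_\ell=(0)$. Both fits interpolate there, so $\hat b=b^\circ$.

Thus $\boldsymbol\theta$ is a normalized coefficient vector of $\hat f$. It is the only one, because any such vector solves (S1). Subtracting (S1) at $(\lambda^\ell,\tau^\ell)$ from (S1) at $(\lambda,\tau)$ gives (4). ∎

### S2 Proof of Theorem 2

Write $E_n$ for the sample average. In (S3) and its applications, $E$ integrates over $V$ with $g$ held fixed.

**Lemma 1.** *Let $V,V_1,V_2,\cdots$ be independent and identically distributed in a separable Hilbert space, with $\|V\|\le c$ for some $c\ge1$. There are random $\varepsilon_n\to0$ almost surely such that, for all $g$ and all $\tau\in[0,1]$,*

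$$
(E-E_n)\,\rho_\tau(\langle g,V\rangle)\le\varepsilon_nD_n(g),\qquad D_n(g)=E|\langle g,V\rangle|+\|g\|/\sqrt n. \tag{S3}
$$

*Proof.* Put $m(g)=E\langle g,V\rangle_+$ and

$$
N(g)^2=\frac{\|g\|^2}{n}+\frac{E\langle g,V\rangle^2}{\sqrt n},\qquad Z=\sup_{N(g)\le1}\sum_{i=1}^n\{m(g)-\langle g,V_i\rangle_+\}\ge0.
$$

We have $N\le cD_n$, since $E\langle g,V\rangle^2\le c\|g\|\,E|\langle g,V\rangle|$. Also $\rho_\tau(u)=\tau u_++(1-\tau)(-u)_+$. By homogeneity, (S3) holds with $\varepsilon_n=cZ/n$, and it remains to show $Z=o(n)$ almost surely. All suprema below are over $\{N\le1\}$; they are measurable by continuity and separability.

*The mean.* Let $F$ be bounded and continuous on this set. Let $V'$ be an independent copy of $V$, and let $\sigma$ be an independent uniform sign. Then

$$
\begin{aligned}
2E\sup_g\{F(g)+m(g)-\langle g,V\rangle_+\}
&\le E\sup_{g,g'}\{F(g)+F(g')+|\langle g-g',V\rangle|+|\langle g-g',V'\rangle|\}\\
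&\le E\sup_{g,g'}\{F(g)+F(g')+2|\langle g-g',V\rangle|\}\\
&=2E\sup_g\{F(g)+2\sigma\langle g,V\rangle\}.
\end{aligned}
$$

For the first line, replace $m(g)$ by $\langle g,V'\rangle_+$ using Jensen's inequality, add the same bound with $V$ and $V'$ exchanged, and use $|u_+-v_+|\le|u-v|$. The second line splits the supremum into two halves. The third drops the absolute value by symmetry in $g$ and $g'$.

Apply this to each summand of $Z$ in turn, conditionally on the other variables. In an orthonormal eigenbasis of $E(V\otimes V)$, with eigenvalues $\mu_j$, we have $N(g)^2=n^{-1}\sum_j(1+\sqrt n\mu_j)g_j^2$. The Cauchy-Schwarz and Jensen inequalities give

$$
EZ\le2E\sup_g\Big\langle g,\sum_{i=1}^n\sigma_iV_i\Big\rangle\le2n\Big(\sum_j\frac{\mu_j}{1+\sqrt n\,\mu_j}\Big)^{1/2}=o(n).
$$

The last step is dominated convergence, as $\sum_j\mu_j\le c^2$.

*The deviation.* Let $Z_i$ be $Z$ with the term $\langle g,V_i\rangle_+$ deleted, so that $Z_i$ does not involve $V_i$. Fix the other variables. If $g$ attains $Z_i$ to within $\eta$, then $0\le Z_i-Z\le\langle g,V_i\rangle_++\eta$. Since $N(g)\le1$ and $\eta$ is arbitrary, the conditional second moment of $Z_i-Z$ is at most $\sqrt n$.

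Let $\mathcal F_i$ be generated by $V_1,\cdots,V_i$, and put $U_i=E(Z_i-Z|\mathcal F_i)\ge0$. Then

$$
Z-EZ=\sum_{i=1}^n\{E(U_i|\mathcal F_{i-1})-U_i\},\qquad E(U_i^2|\mathcal F_{i-1})\le\sqrt n.
$$

Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and conditioning successively, we get $Ee^{t(Z-EZ)}\le\exp(t^2n^{3/2}/2)$ for $t>0$. The choice $t=n^{-3/4}$ gives

$$
P(Z-EZ>n^{7/8})\le\exp(1/2-n^{1/8}).
$$

These probabilities are summable, so the Borel-Cantelli lemma finishes the proof. ∎

*Proof of Theorem 2.* Put $W=\delta/G(Y|\mathbf X)$ and $V=W\cdot(Y,1,K(\cdot,\mathbf X))$, a bounded random element of $\mathbb R^2\times\mathcal H_K$. For a fit $f=b+h$, set

$$
g_f=(1,-b,-h),\qquad u_f=\langle g_f,V\rangle=W\{Y-f(\mathbf X)\}.
$$

By (B1) and (B3), $E(W|T,\mathbf X)=1$, and hence $R(f;\tau)=E\rho_\tau(u_f)$. Write $\hat g,\hat u$ for these objects at $f=\hat f_\tau$. All order symbols below hold almost surely and uniformly in $\tau\in[0,\tau_0]$.

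By (B3) and (B4), eventually $W_i/\gamma_n\le w_i\le\gamma_nW_i$ for all $i\le n$, where $1\le\gamma_n\to1$. Minimality therefore gives, for every fit $f=b+h$,

$$
E_n\rho_\tau(\hat u)+\frac{\lambda_n}{2n}\|\hat h_\tau\|^2\le\gamma_n^2\Big\{E_n\rho_\tau(u_f)+\frac{\lambda_n}{2n}\|h\|^2\Big\}. \tag{S4}
$$

First take $f=0$, for which the right side is $O(\tau)$. Under either alternative in the theorem, $\|\hat h_\tau\|=O(\sqrt n)$. For $\tau>0$, the bound $\rho_\tau(u)\ge\tau(1-\tau_0)|u|$ gives $E_n|\hat u|=O(1)$. Since $E_nW\to1$,

$$
|\hat b_\tau|\le\kappa+\sup_{\mathbf x}|\hat h_\tau(\mathbf x)|+\frac{E_n|\hat u|}{E_nW}=O(1+\|\hat h_\tau\|).
$$

At $\tau=0$ the minimum of $J$ is zero, so $\hat h_0=0$ and eventually $\hat b_0\le\kappa$. Replacing a negative $\hat b_0$ by zero changes neither $J$ nor the risk, so the same bounds may be assumed there.

Now (S3) at level $1/2$ gives $D_n(\hat g)\le O(1)+2\varepsilon_nD_n(\hat g)$, so $D_n(\hat g)=O(1)$. Using (S3) at level $\tau$ and then (S4), we obtain, for each fixed fit $f$,

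$$
R(\hat f_\tau;\tau)\le E_n\rho_\tau(\hat u)+o(1)\le R(f;\tau)+o(1). \tag{S5}
$$

The last step uses $\lambda_n/n\to0$ and the strong law, which is uniform in $\tau$ because $\rho_\tau(u_f)$ is affine in $\tau$.

Finally, $|T-f_s^*(\mathbf X)|\le\kappa$ almost surely, so each $R(f^*_s;\cdot)$ is $\kappa$-Lipschitz. Together with $R(f_s^*;s)\le R(f_\tau^*;s)$, this gives

$$
R(f_s^*;\tau)\le R(f_\tau^*;\tau)+2\kappa|s-\tau|.
$$

Apply (S5) to $f=f_s^*$ for $s$ in a finite $\eta$-net of $[0,\tau_0]$. Then

$$
0\le R(\hat f_\tau;\tau)-R(f_\tau^*;\tau)\le2\kappa\eta+o(1).
$$

Letting $\eta\to0$ along a sequence proves (5). ∎

*Remark.* If the norms $\|\hat h_\tau\|$ are bounded, Lemma 1 can be omitted. In that case $\|\hat g\|\le M$ eventually, for some finite $M$. Choose a measurable map $q$ with finitely many values $a$ such that $E\|V-q(V)\|\le\eta$. Then

$$
\sup_{\|g\|\le M,\ \tau}\big|(E-E_n)\rho_\tau(\langle g,V\rangle)\big|\le M(E+E_n)\|V-q(V)\|+M\sum_a\|a\|\,\big|(E-E_n)\mathbb 1\{q(V)=a\}\big|.
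$$

By the strong law, the right side has limit at most $2M\eta$. Since $\eta$ is arbitrary, this gives the first inequality in (S5). The approximation is the classical one behind the strong law in Banach spaces (Mourier (1953)).
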